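# A Short Proof of the Regret Lower Bound for Bandit-Based $\mathcal H_\infty$-Norm Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the regret lower bound of Müller, Valenzuela, Proutiere and Rojas for algorithms that locate the peak frequency of an unknown linear system by spreading input power over a frequency grid. We prove it by computing the mean of a log-likelihood ratio and applying Jensen's inequality once, to an exponential of the allocated power. The proof needs no hypothesis test, data-processing inequality or binary relative entropy. It gives the full theorem, with a constant at least as large as the original one.

## I. INTRODUCTION

Robust control design requires a bound on the largest gain, or $\mathcal H_\infty$ norm, of the modelling error. When this gain has to be learned from noisy experiments, input power must be divided between the frequency that currently looks best and the others. Müller, Valenzuela, Proutiere and Rojas [1] modelled this task as a stochastic multi-armed bandit. Their main theorem states that every uniformly efficient algorithm spends expected power of order at least $\log T$ on each suboptimal frequency during $T$ experiments, with an explicit constant.

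Bounds of this kind go back to Lai and Robbins [2] and Burnetas and Katehakis [3], and their proofs have been shortened several times [4], [5], [6]. The simplest earlier proof we know is that of Garivier, Ménard and Stoltz [5], which recent treatments still follow [7], [8]. The proofs in [1], [4], [5], [6] all compress the data into a binary decision and then apply an information inequality to that decision.

The contribution of this note is a proof that omits this reduction. If $S$ is the power spent on a suboptimal frequency, we bound the expectation of the single variable $T^{1-S/T}$ from above and from below. Each bound takes one step, and together they give the theorem.

The tools are classical. The alternative system is chosen as in [2], [3], and the likelihood computation is the usual one, found for this model in [1, Lemma 1] and redone here. Working with $S/T$ instead of a threshold event is an idea of [5]. A change of measure followed by Jensen's inequality is the easy half of the Donsker–Varadhan formula [9], and bounding an exponential by a chord is familiar from Hoeffding [10]. Similar combinations give the entropy inequality for events [11, Appendix 1] and PAC-Bayesian bounds [12]. We claim only the resulting proof of the bandit bound, which we have not seen elsewhere.

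Section II fixes the model, Section III reviews the earlier arguments and states the theorem, and Section IV concludes. The Appendix contains the whole proof, which uses no result from the references.

### A. Notation

For $z\in\mathbb C$, we write $\bar z$ for its conjugate and $\operatorname{Re}z$ for its real part. Logarithms are natural. Expectations under the parameters $\mu$ and $\mu'$ are written $\mathbb E\{\cdot\}$ and $\mathbb E'\{\cdot\}$.

## II. PROBLEM STATEMENT

### A. Problem set-up

Let $\mu=(\mu_1,\dots,\mu_K)\in\mathbb C^K$ be the unknown frequency response on a grid of $K\ge2$ frequencies. In experiment $t$, the algorithm chooses powers $p_1^t,\dots,p_K^t\ge0$ that sum to one, and observes

$$V_k^t=\sqrt{p_k^t}\,\mu_k+W_k^t,\qquad k=1,\dots,K. \tag{1}$$

The noise variables $W_k^t$ are independent, with density $\phi(w)=(\pi\sigma^2)^{-1}e^{-|w|^2/\sigma^2}$ on $\mathbb C$, where $\sigma>0$.

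An algorithm specifies each $p^t$ as a measurable function of $V^1,\dots,V^{t-1}$ and a random seed. The seed is independent of the noise, and its law does not depend on $\mu$. We call this class of algorithms $\Pi$.

This is the model of [1] after rescaling. The outcome used there is $X_k^t=V_k^t/\sqrt{p_k^t}$, which is conditionally Gaussian with mean $\mu_k$ and covariance $\sigma^2\mathbf I/(2p_k^t)$, and is discarded when $p_k^t=0$. Hence $\Pi$ contains every algorithm considered in [1].

### B. Objective

As in [1], the peak $k^*:=\arg\max_k|\mu_k|$ is taken to be unique. Define the gaps and the cumulative powers by

$$\Delta_k:=|\mu_{k^*}|-|\mu_k|,\qquad S_k(T):=\sum_{t=1}^Tp_k^t .$$

The goal is to keep the regret small. Since $\sum_kS_k(T)=T$, the regret of [1, Eq. (3)] equals

$$\mathcal R(\mu,T)=\sum_{k\ne k^*}\big(|\mu_{k^*}|^2-|\mu_k|^2\big)\,\mathbb E\{S_k(T)\}. \tag{2}$$

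An algorithm is *uniformly efficient* if, for every $\mu$ with a unique peak, $\mathbb E\{S_k(T)\}=o(T^\alpha)$ for all $k\neq k^*$ and all $\alpha>0$.

## III. REGRET LOWER BOUNDS

### A. Earlier Arguments

The proofs discussed here, including ours, begin in the same way. One changes $\mu_k$ to obtain a system $\mu'$ whose peak is $k$. One then computes that the Kullback–Leibler divergence between the two laws of the data is $cn$, where

$$c=|\mu_k'-\mu_k|^2/\sigma^2,\qquad n=\mathbb E\{S_k(T)\}.$$

It remains to show that $cn$ is large when $m=\mathbb E'\{T-S_k(T)\}$, the power wasted under $\mu'$, is small. The proofs differ in how they do this.

| Proof | Steps after the likelihood computation |
|---|---|
| [1], [4, App. B] | Choose a threshold event, prove data processing for it, apply Markov's inequality under both laws, and estimate the binary relative entropy. |
| [6, Thm. 16.2] | Choose a threshold event, prove the Bretagnolle–Huber inequality, and bound both error probabilities by regrets. |
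| [5], [7] | Add an independent random variable to turn $S_k(T)/T$ into an event, prove data processing, and estimate the binary relative entropy. |
| This note | Use $T^z\le1+Tz$ on $[0,1]$, and apply Jensen's inequality once. |

In particular, the argument of [5], transferred to this model, passes through

$$cn\ \ge\ \operatorname{kl}\Big(1-\frac nT,\frac mT\Big)\ \ge\ \Big(1-\frac nT\Big)\log\frac Tm-\log2, \tag{3}$$

where $\operatorname{kl}$ is the binary relative entropy. The first inequality is a separate lemma, proved by data processing on an enlarged probability space. The second uses the maximum of the binary entropy.

### B. Regret Lower Bound for Algorithms in $\Pi$

**Theorem 1** *For every uniformly efficient algorithm in $\Pi$ and every $k\ne k^*$,*

$$\liminf_{T\to\infty}\frac{\mathbb E\{S_k(T)\}}{\log T}\ \ge\ \frac{\sigma^2}{\Delta_k^2}\ \ge\ \frac{\sigma^2}{|\mu_{k^*}-\mu_k|^2}. \tag{4}$$

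*Consequently,*

$$\liminf_{T\to\infty}\frac{\mathcal R(\mu,T)}{\log T}\ \ge\ \sum_{k\ne k^*}\sigma^2\,\frac{|\mu_{k^*}|^2-|\mu_k|^2}{\Delta_k^2}\ \ge\ \sum_{k\ne k^*}\sigma^2\,\frac{|\mu_{k^*}|^2-|\mu_k|^2}{|\mu_{k^*}-\mu_k|^2}. \tag{5}$$

The rightmost bounds in (4) and (5) are [1, Theorem 1]. The middle bound in (4) is strictly larger unless $\mu_k$ is a nonnegative multiple of $\mu_{k^*}$. This sharper constant is not new. It is the Burnetas–Katehakis constant [3] for this model, and Müller and Rojas [13] also state their bounds in terms of $\Delta_k$.

The proof, given in the Appendix, uses two properties of the variable $T^{1-S_k(T)/T}$. It is at most $1+T-S_k(T)$, whose mean under $\mu'$ is controlled by uniform efficiency. It also combines with the likelihood ratio into a single exponential, whose exponent has a mean under $\mu$ that is affine in $n$.

**Remark 1** The finite-time inequality (8) below holds for every algorithm in $\Pi$. It can also be deduced from the first inequality in (3), so the gain over [5] is in the derivation and not in the finite-time bound.

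**Remark 2** Uniform efficiency is used only at $\mu'$. Ties for the peak of $\mu$ are therefore harmless, and when $\Delta_k=0$ the same proof shows that the lower limit in (4) is $+\infty$.

## IV. CONCLUSIONS

The regret lower bound of [1] follows from a likelihood computation and one line of convexity, without a reduction to binary testing. The saving does not come from the Gaussian assumption: the central step (7) needs only a positive likelihood ratio and the mean of its logarithm.

## APPENDIX: PROOF OF THEOREM 1

### A. Preliminaries

Fix $k\ne k^*$ and $d>\Delta_k$. Let $\delta:=d\mu_k/|\mu_k|$, or $\delta:=d$ if $\mu_k=0$. Obtain $\mu'$ from $\mu$ by adding $\delta$ to the $k$-th entry. Then $|\mu'_k|=|\mu_k|+d>|\mu_{k^*}|$, so $k$ is the unique peak of $\mu'$. For $T\ge2$, put

$$S:=S_k(T),\qquad n:=\mathbb E\{S\},\qquad m:=\mathbb E'\{T-S\},\qquad c:=d^2/\sigma^2.$$

By (1), given the seed, the data $(V^1,\dots,V^T)$ have the positive density

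$$f_\mu=\prod_{t=1}^T\prod_{i=1}^K\phi\Big(V_i^t-\sqrt{p_i^t}\,\mu_i\Big),$$

where $p^t$ is the same function of the seed and the past for every parameter. Let $L:=\log(f_{\mu'}/f_\mu)$. The factors with $i\ne k$ cancel, so under $\mu$,

$$L=\frac1{\sigma^2}\sum_{t=1}^T\Big(|W_k^t|^2-\big|W_k^t-\sqrt{p_k^t}\,\delta\big|^2\Big)=\frac2{\sigma^2}\sum_{t=1}^T\sqrt{p_k^t}\,\operatorname{Re}(\bar\delta\,W_k^t)-cS .$$

Each $W_k^t$ has mean zero and is independent of the bounded variable $p_k^t$. Hence $L$ is integrable and

$$\mathbb E\{L\}=-cn. \tag{6}$$

### B. Proof of Theorem 1

We have $T^z\le1+Tz$ for $z\in[0,1]$, because $T^z$ is convex in $z$ and the inequality holds at both endpoints. Use this with $z=1-S/T$, change measure, and apply Jensen's inequality to the exponential together with (6):

$$1+m\ \ge\ \mathbb E'\big\{T^{1-S/T}\big\}\ =\ \mathbb E\big\{e^{(1-S/T)\log T+L}\big\}\ \ge\ e^{(1-n/T)\log T-cn}. \tag{7}$$

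Taking logarithms and rearranging gives

$$\Big(c+\frac{\log T}{T}\Big)\frac{n}{\log T}\ \ge\ 1-\frac{\log(1+m)}{\log T}. \tag{8}$$

By uniform efficiency at $\mu'$, we have $m=\sum_{i\ne k}\mathbb E'\{S_i(T)\}=o(T^\alpha)$ for every $\alpha>0$. The right side of (8) therefore tends to $1$, and

$$\liminf_{T\to\infty}\frac n{\log T}\ \ge\ \frac1c=\frac{\sigma^2}{d^2}.$$

Letting $d\downarrow\Delta_k$ proves the first inequality in (4). The second is the triangle inequality $\Delta_k\le|\mu_{k^*}-\mu_k|$. Substituting (4) into the finite sum (2), whose coefficients are nonnegative, gives (5). ∎
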